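# Robust Learning From a Perturbed Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Every class of finite VC dimension can be learned so that the predictor withstands perturbations of the test input. We ask whether this remains true when the training inputs are perturbed as well. An attacker sees the whole sample, moves each input by at most $r$, and leaves the labels alone. Test inputs move by at most $s$, and the target is constant within a margin $\mu$ of the data. If the training inputs are perturbed independently, $\mu=2r+s$ suffices for every VC class. We show that no fixed margin suffices once they are perturbed jointly. For VC dimension $v$ and all $r,s>0$, the critical margin is $\Theta(vr+s)$. Above $2(v+1)r+2s$, a Lipschitz version of one-inclusion peeling learns in every metric space. Below a constant fraction of this value, some class forces robust risk $1/2$ at every sample size. Standard norms are affected too: in $\ell_p^D$ with $p<\infty$, classes of constant VC dimension can require $\widetilde\Omega(\sqrt D)$ samples.

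## 1 Introduction

A classifier can be attacked through its test inputs and through its training data. The first threat is statistically well understood. Montasser et al. (2019) showed that finite VC dimension suffices for robust learning. Montasser (2026) and Hanneke and Shaeiri (2026) brought the sample complexity down to linear in the VC dimension, whatever the geometry of the perturbations.

These results assume an independent sample. Practical training-time attacks instead optimize a small, label-preserving change to every example jointly over the dataset (Huang et al., 2021). Tao et al. (2022) showed that such attacks can target test robustness in particular. Their remedy is adversarial training with a larger radius, which they justify at the level of distributions.

A jointly perturbed sample, however, is not an independent sample from any distribution. Montasser et al. (2022a) overcome this for *transductive* learners, which see the whole test batch before predicting. To our knowledge, the inductive question has remained open: *can every VC class be learned robustly from a jointly perturbed sample?*

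### 1.1 Summary of Contributions

We answer this question and determine, up to constants, the margin at which the answer changes. Every class of VC dimension $v$ is learnable when $\mu>2(v+1)r+2s$ (Theorem 3.1). Conversely, for every $\mu$, some class of VC dimension $O(1+\mu/r)$ defeats all learners, including improper and randomized ones (Theorem 3.4). The critical margin is therefore $\Theta(vr+s)$. We then fix the margin and vary the space. In $\ell_p^D$, the worst-case sample complexity grows polynomially with $D$ (Theorem 3.7). Among normed spaces, finite VC dimension guarantees learnability exactly in the finite-dimensional ones (Corollary 3.8).

### 1.2 Running Examples

**(A) Released dataset:** A publisher adds imperceptible noise to a collection of images, optimizing it over the entire collection. A client trains on the release and needs robustness on fresh images.

**(B) Fitted preprocessing:** A laboratory fits a denoiser to its measurements and stores only the denoised versions. An analyst knows only that no measurement moved by more than $r$.

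## 2 Generalization Under Two-Sided Perturbations

Let $(X,d)$ be a metric space with closed balls $B(x,\cdot)$, and let $\mathcal H\subseteq\{0,1\}^X$. Labels are added modulo 2. Distributions are Borel with separable support, and we take outer expectations where necessary.

**Definition 2.1 (Robust Risk and Margin).** The *robust risk* of $f:X\to\{0,1\}$ is
$$\mathscr R_s(f,P)=P\{(x,y): f(z)\ne y\text{ for some }z\in B(x,s)\}.$$
A distribution $P$ has *margin* $\mu$ if $\mathscr R_\mu(h^*,P)=0$ for some $h^*\in\mathcal H$.

**Definition 2.2 (Learnability).** For $S=((x_i,y_i))_{i\le n}$, let $\mathcal N_r(S)$ consist of all $((x_i',y_i))_{i\le n}$ with $d(x_i,x_i')\le r$ for every $i$. Put
$$\mathcal E_n(\mathcal H)=\inf_A\ \sup_{P\text{ of margin }\mu}\ \mathbb E_{S\sim P^n}\sup_{S'\in\mathcal N_r(S)}\mathbb E_A\,\mathscr R_s(A(S'),P),$$
where $A$ ranges over all randomized learners with arbitrary output classifiers. We call $\mathcal H$ *learnable* if $\mathcal E_n(\mathcal H)\to0$. The *critical margin* $\mu^*(v,r,s)$ is the infimum of the $\mu$ at which every class of VC dimension at most $v$, on every metric space, is learnable.

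### 2.1 On the Role of the Margin

| Training inputs | Clean test ($s=0$) | Perturbed test ($s>0$) |
|---|---|---|
| Clean | $0$ | $s$ |
| Perturbed independently | $2r$ | $2r+s$ |
| Perturbed jointly | $2r$ | **RQ1–RQ3** |

*Table 1: Margins that suffice for every VC class.*

The known entries follow from the inclusions
$$B(x,s)\subseteq B(x',r+s)\subseteq B(x,2r+s)\qquad\text{for }d(x,x')\le r.$$
Under independent perturbations, one runs a robust learner at radius $r+s$. If $s=0$, any hypothesis that is correct on all balls $B(x_i',r)$ fits the clean sample, so uniform convergence applies. In the last cell, independence is lost, and uniform convergence can fail for the robust loss. This raises three research questions.

(**RQ1**) Is there a margin at which all classes of VC dimension $v$ are learnable?

(**RQ2**) Must this margin grow with $v$?

(**RQ3**) At a fixed margin, how does the ambient dimension matter?

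## 3 Generalization Bounds on Learning From Perturbed Samples

All proofs are in Appendix A.

### 3.1 RQ1: Learning Above the Critical Margin

**Theorem 3.1 (Dimension-Free Risk Bound).** *Let $\mathcal H$ have VC dimension at most $v\ge1$. If $J\ge1$ is an integer with $2Jr+2s<\mu$, then for all $n\ge v$,*
$$\mathcal E_n(\mathcal H)\le\frac{J}{n+1}\left(\frac{e(n+1)}{v}\right)^{v/J}.$$
*In particular, $\mathcal H$ is learnable whenever $\mu>2(v+1)r+2s$.*

One-inclusion predictors can be built by repeatedly removing labelings that have few realizable neighbors, and then preferring the labeling that survives longer. This survival time can jump when the inputs move. We replace it with a 1-Lipschitz potential. Each round of removal costs slightly more than $2r$ of margin, and $v+1$ rounds suffice.

### 3.2 RQ2: Impossibility Below the Critical Margin

Our lower bounds share the following structure. An element $w$ below indexes a distribution, and $u$ will be the part of its support that the sample misses.

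**Definition 3.2 (Gadget).** An *$N$-gadget* of margin $\mu$ consists of:

- a finite $\mathbb F_2$-vector space $G$ with distinct nonzero elements $g_1,\dots,g_N$;
- a finite set $W$ and, for each $u\subseteq[N]$, an action $(w,a)\mapsto w\cdot_u a$ of $G$ on $W$;
- hypotheses $h_w$, an anchor point $x_0$, and points $x(t,w,y)$ for $t\in[N]$, $w\in W$, $y\in\{0,1\}$.

We require:

- **(G1)** $d\big(x(t,w,y),x(t,w\cdot_u a,y)\big)\le r$ whenever $t\notin u$ and $a\in G$;
- **(G2)** $d\big(x(t,w,y),x(t,w\cdot_u g_t,1-y)\big)\le s$ whenever $t\in u$;
- **(G3)** $h_w=y$ on $B(x(t,w,y),\mu)$, and $h_w=0$ on $B(x_0,\mu)$.

**Lemma 3.3.** *If $\mathcal H$ contains the hypotheses of an $N$-gadget, then*
$$\mathcal E_n(\mathcal H)\ge\max\left\{\tfrac12\big(1-\tfrac nN\big),\ \tfrac18\min\{1,N/n\}\right\}.$$

The difficulty is to keep the VC dimension bounded as $N$ grows.

**Theorem 3.4 (Unlearnable VC Classes).** *There is a universal constant $C$ with the following property. For all $r,s,\mu>0$, some class of VC dimension at most $C(1+\mu/r)$ satisfies $\mathcal E_n\ge1/2$ for every $n$. The space can be taken to be countable, or to be $\ell_\infty$.*

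**Corollary 3.5 (Critical Margin).** *There is a universal $c>0$ such that, for all $v\ge1$ and $r,s>0$,*
$$c\,(vr+s)\le\mu^*(v,r,s)\le2(v+1)r+2s.$$

**Structural insight:** The training attacker first observes which points were missed. It then hides the truth among distributions that nearly agree on the observed points and conflict on the missed ones. Different missed points conflict with different alternatives, which keeps the VC dimension small. The test attacker exploits these conflicts one point at a time.

### 3.3 RQ3: The Role of the Ambient Dimension

For comparison, a standard discretization argument gives the following bound.

**Proposition 3.6.** *Let $X$ be a $D$-dimensional normed space and $\gamma=\mu-2r-s>0$. For $n\ge2$, every class of VC dimension $v\ge1$ satisfies*
$$\mathcal E_n=O\!\left(\frac{v\,\big(D\log(3+2s/\gamma)+\log n\big)}{n}\right).$$

Under independent perturbations, the dependence on $D$ can be removed. Under joint perturbations it cannot.

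**Theorem 3.7 (Polynomial Dependence on the Dimension).** *Let $1\le p<\infty$ and $r,s,\mu>0$. There are $c,v_0,D_0>0$, depending only on $p$ and $\mu/\min\{r,s\}$, with the following property. For $v\ge v_0$ and $D\ge D_0$, some class on $\ell_p^D$ of VC dimension at most $v$ satisfies, for all $n$,*
$$\mathcal E_n\ge c\min\left\{1,\ \frac vn\sqrt{\frac D{\log D}}\right\}.$$

**Corollary 3.8 (Dichotomy).** *Let $r,s>0$ and $\mu>2r+s$. Every class of finite VC dimension on a normed space $X$ is learnable if and only if $\dim X<\infty$.*

**Key takeaways:** Either perturbation alone costs a margin proportional to its radius. Together they cost a margin proportional to $vr+s$, however small $s>0$ is. At a fixed margin, the ambient dimension enters the sample complexity.

## 4 Illustration of Bounds on the Running Examples

In Example (A), suppose the margin is $\mu=3s$. If the publisher perturbs images independently, every VC class tolerates training radius $r=s$. If the publisher perturbs them jointly, the largest radius tolerated by all classes of VC dimension $v$ is $\Theta(s/v)$.

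In Example (B), let $v=100$ and $n=10^6$. Theorem 3.1 with $J=200$ bounds the robust risk by $0.033$ when $\mu>400r+2s$. With $J=1022$, the bound is $0.003$ when $\mu>2044r+2s$. Neither guarantee depends on the dimension or on how the denoiser was fitted.

## 5 Related Work, Limitations and Outlook

**Related work:** The closest result is that of Montasser et al. (2022a). Their transductive learner handles jointly perturbed samples at margin $2\max\{r,s\}$. Theorem 3.4 rules out an inductive counterpart at any margin independent of $v$. Diochnos et al. (2019) prove lower bounds for combined training and test attacks in a different model. There, the attacker deletes examples, and the true label is re-evaluated after the test perturbation.

Blanc and Valiant (2025) reduce sample-adaptive to oblivious corruption at a cost polylogarithmic in the number of possible corruptions per point. That number is unbounded here. Lechner et al. (2025) separate the two kinds of corruption for distribution learning under additive contamination.

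Our learner builds on the one-inclusion graph (Haussler et al., 1994) and its robust, global version (Montasser et al., 2022b). Removing all low-degree vertices in rounds is a known device (Barenboim and Elkin, 2010). Proposition 3.6 adapts arguments of Attias et al. (2019) and Ashtiani et al. (2025). Theorem 3.7 bounds the rank of a light tensor codeword through generalized Hamming weights, an idea used by Gopalan et al. (2011).

**Limitations and General Discussion:** We treat the realizable case, and our learner is not computationally efficient. The hard classes are purpose-built. We do not claim that the rates in Theorem 3.1 are optimal. In $\ell_p^D$, a gap remains between $\sqrt{D/\log D}$ and $D$.

**Outlook:** The order $vr+s$ is the worst case over metric spaces. In Hilbert space we show that the critical margin is unbounded in $v$, but its order of growth remains open.

## 6 Summary and Conclusion

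Finite VC dimension does not guarantee robust learnability from a jointly perturbed sample. A margin of order $vr+s$ restores the guarantee in every metric space, and this order cannot be reduced.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Put $m=n+1$ and $b=\lfloor J(em/v)^{v/J}\rfloor$. We show that $\mathcal E_n\le b/m$, and may assume $b<m$. Choose $\kappa$ with $2r<\kappa<(\mu-2s)/J$. By the Kuratowski embedding, regard $X$ as a subset of a normed space $Y$.

**1. The potential.** For $\xi=((x_i,y_i))_{i\le m}\in(Y\times\{0,1\})^m$, define
$$\operatorname{mar}(\xi)=\sup_{h\in\mathcal H}\min_i\operatorname{dist}\big(x_i,\{z\in X:h(z)\neq y_i\}\big),\qquad c(\xi)=\big(\min\{\operatorname{mar}(\xi),\mu\}-2s\big)_+ ,$$
where the distance to the empty set is infinite. Call a function $F$ of $\xi$ *regular* if it is permutation invariant and, for fixed labels, 1-Lipschitz with respect to $\max_i\|x_i-x_i'\|$. The function $c$ is regular.

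An *$i$-neighbor* of $\xi$ replaces $(x_i,y_i)$ by $(x_i+\delta,1-y_i)$ with $\|\delta\|\le2s$. Let $\mathsf T_iF(\xi)$ be the supremum of $F$ over the $i$-neighbors. Let $\mathsf QF(\xi)$ be the $(b+1)$-th largest of $\mathsf T_1F(\xi),\dots,\mathsf T_mF(\xi)$. The operator $\mathsf Q$ is monotone. It preserves regularity, because translations, suprema and order statistics preserve the Lipschitz constant.

Set $\Phi_0=0$ and $\Phi_{j+1}=\min\{c,\kappa+\mathsf Q\Phi_j\}$. These functions increase to a bounded regular limit $\Phi$. Since $\mathsf Q$ commutes with increasing limits,
$$\Phi=\min\{c,\ \kappa+\mathsf Q\Phi\}.\tag{1}$$

**2. If all $x_i$ lie in $X$, then $\Phi(\xi)\le J\kappa$.** Suppose otherwise. Let $\mathcal F_j$ consist of the $j$-element sets $I\subseteq[m]$ that have a *witness*. This is a tuple $\xi'$ obtained from $\xi$ by one neighbor step at each $i\in I$, with $\Phi(\xi')>(J-j)\kappa$. Then $\mathcal F_0=\{\emptyset\}$.

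If $j<J$ and $\xi'$ witnesses $I\in\mathcal F_j$, then (1) gives $\mathsf Q\Phi(\xi')>(J-j-1)\kappa$. Hence $I\cup\{i\}\in\mathcal F_{j+1}$ for at least $b+1-j$ indices $i\notin I$. Double counting gives $(j+1)|\mathcal F_{j+1}|\ge(b+1-j)|\mathcal F_j|$. Therefore
$$|\mathcal F_J|\ge\binom{b+1}{J}\ge\left(\frac{b+1}{J}\right)^J>\left(\frac{em}{v}\right)^v.$$

A witness of $I\in\mathcal F_J$ has $c(\xi')>0$, so $\operatorname{mar}(\xi')>2s$. Its inputs are within $2s$ of the original points $x_i\in X$. Thus some $h\in\mathcal H$ satisfies $h(x_i)\ne y_i$ exactly for $i\in I$. This yields more than $(em/v)^v$ labelings of $(x_1,\dots,x_m)$, contradicting the Sauer–Shelah lemma.

**3. The learner.** Given $S'$ and a test input $z$, predict a label $y'$ maximizing
$$\Psi(y')=\sup_{\|\tilde x-z\|\le s}\Phi\big(S',(\tilde x,y')\big).$$

Let $\xi=(S,(x,y))\sim P^m$. Almost surely $c(\xi)=\mu-2s>J\kappa\ge\Phi(\xi)$, so (1) gives $\Phi(\xi)=\kappa+\mathsf Q\Phi(\xi)$. At most $b$ indices therefore satisfy $\mathsf T_i\Phi(\xi)>\Phi(\xi)-\kappa$. These events are Borel, as the functions involved are continuous. By exchangeability, $\mathsf T_m\Phi(\xi)\le\Phi(\xi)-\kappa$ with probability at least $1-b/m$.

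On this event, for all $S'\in\mathcal N_r(S)$ and all $z\in B(x,s)$,
$$\Psi(y)\ge\Phi(\xi)-r>\Phi(\xi)-\kappa+r\ge\mathsf T_m\Phi(\xi)+r\ge\Psi(1-y).$$
So the prediction is correct for all such $S'$ and $z$ simultaneously. ∎

### A.2 Proof of Lemma 3.3

Fix $\theta\in(0,1]$. Let $P_w$ put mass $1-\theta$ on $(x_0,0)$ and mass $\theta/(2N)$ on each $(x(t,w,y),y)$. By (G3), it has margin $\mu$.

Draw $w$ uniformly. Generate the sample by drawing indices, each either the anchor or a pair $(t_i,y_i)$, independently of $w$. Let $u$ be the set of $t\in[N]$ that were not drawn. The attacker draws $a\in G$ uniformly, sets $w'=w\cdot_u a$, and replaces each $x(t_i,w,y_i)$ by $x(t_i,w',y_i)$. This is allowed by (G1).

Given the indices, $(w',a)$ is uniform on $W\times G$, and $w=w'\cdot_u a$. Condition also on $w'$ and on the learner's randomness. The output $f$ is then fixed, while $a$ remains uniform.

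For $t\in u$, pair $(a,y)$ with $(a+g_t,1-y)$. By (G2), the two corresponding test points are within distance $s$, and their labels differ. So $f$ makes a robust error on at least one of them. The conditional expected risk is thus at least $\theta|u|/(2N)$.

Since $\mathbb E|u|\ge N-\theta n$, we get $\mathcal E_n\ge\frac\theta2(1-\theta n/N)$. Take $\theta=1$ for the first bound and $\theta=\min\{1,N/(2n)\}$ for the second. ∎

### A.3 Combining Gadgets

Our gadgets are first built on the finite set consisting of $x_0$ and the distinct points $x(t,w,y)$. There, $h_w=h^0+F_w$, where $h^0(x(t,w,y))=y$ and $h^0(x_0)=F_w(x_0)=0$. The *dimension* of a gadget is the VC dimension of $\{F_w\}_w\cup\{0\}$. Adding $h^0$ does not affect shattering. We use three operations.

**Union.** Place countably many gadgets of dimension at most $v$ farther apart than their margin. Extend each $F_w$ by zero to the other gadgets. A shattered set receives the all-ones pattern from some $F_w$, so it lies in one gadget. Hence the VC dimension is at most $v$.

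**Product.** Place $q$ copies of an $N$-gadget of dimension at most $v$ farther apart than their margin, and choose hypotheses independently on each. With $G^q$ acting coordinatewise on $W^q$, this is a $qN$-gadget. Its VC dimension is at most $qv$.

**Extension.** Suppose a countable subset of $X$ carries gadgets of margin $2\mu$. Map each $z\in X$ to the first point of the subset within distance $\mu$, or to a fixed anchor if there is none. Composing the hypotheses with this map does not increase the VC dimension. By the triangle inequality, it gives gadgets of margin $\mu$ on all of $X$.

### A.4 Proof of Theorem 3.4 and Corollary 3.5

Put $\rho=\min\{r,s\}$. For each $N$, we build an $N$-gadget of dimension $O(1+\mu/r)$.

**1. Words.** Fix $G$ with distinct nonzero $g_1,\dots,g_N$. Let $\Gamma$ be the free product of copies $G_u$ of $G$, one for each $u\subseteq[N]$. A *letter* of *color* $u$ is a nonzero element of $G_u$. Every element of $\Gamma$ has a unique reduced word, in which adjacent letters have different colors.

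A letter is a *$t$-flip* if it is the copy of $g_t$ in some $G_u$ with $t\in u$. Let $|x|$ be the number of letters in the reduced word of $x$, and $n_t(x)$ the number of $t$-flips among them. Define
$$\|x\|_t=\rho\,n_t(x)+r\big(|x|-n_t(x)\big),\qquad f_t(x)=\mathbf 1\big[\|x\|_t\le\mu\text{ and }n_t(x)\text{ is odd}\big].$$
Letters are involutions, so these quantities are invariant under inversion. Merging adjacent letters never increases the cost, since at most one of two distinct letters of one color is a $t$-flip. Hence $\|\cdot\|_t$ is subadditive.

Let $\Lambda=\lfloor\mu/\rho\rfloor$, so that $\|x\|_t\le\mu$ implies $|x|\le\Lambda$. Free products of finite groups are residually finite (Gruenberg, 1957). Thus $\Gamma$ has a finite quotient $W$ into which the words of length at most $3\Lambda$ map injectively. Let $\bar f_t$ be the indicator of the image of $\{f_t=1\}$. It agrees with $f_t$ on words of length at most $3\Lambda$. Each $G_u$ acts on $W$ by right multiplication.

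**2. The gadget.** Form a graph on the triples $x(t,w,y)=(t,w,y)$ and an isolated anchor. Join $(t,w,y)$ to:

- $(t,wa,y)$ by an edge of length $r$, for each letter $a$ whose color does not contain $t$;
- $(t,wa,1-y)$ by an edge of length $\rho$, for each $t$-flip $a$.

Use the path metric truncated at $2\mu$, and set $F_w(t,\omega,y)=\bar f_t(w^{-1}\omega)$. Conditions (G1) and (G2) are immediate.

For (G3), a path of length at most $\mu$ from $(t,w,y)$ to $(t,\omega,y')$ spells an element $x$ with $\|x\|_t\le\mu$. Every letter of the path whose color contains $t$ is a $t$-flip. Reduction therefore removes $t$-flips only in pairs and creates none. Thus $f_t(x)=y+y'$, and $h_w(t,\omega,y')=y$.

**3. The dimension.** Suppose $m$ points $(t_i,\omega_i,y_i)$ are shattered. After a left translation, the identity gives the all-ones pattern. Each $\omega_i$ then lifts to $\Gamma$ with $\|\omega_i\|_{t_i}\le\mu$. Every $w$ with a nonzero pattern lifts with $\|w\|_{t^*}\le2\mu$ for some $t^*\in T=\{t_1,\dots,t_m\}$, and with $|w|\le2\Lambda$. As $|w^{-1}\omega_i|\le3\Lambda$, we may count patterns in $\Gamma$.

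Say that a letter has *kind* $t$ if it is a $t$-flip with $t\in T$, and kind $*$ otherwise. Let $\pi$ be the longest prefix of $w$ that is also a prefix of some $\omega_j$. Let $I$ be the set of $i$ such that $\pi$ is a prefix of $\omega_i$. For fixed $j$ the possible sets $I$ are nested, so there are at most $m^2$ pairs $(j,I)$.

Let $\phi$ be either $|\cdot|$ or $n_{t_i}$. For $i\notin I$, the words $w$ and $\omega_j$ depart from $\omega_i$ at the same letter, so
$$\phi(w^{-1}\omega_i)=\phi(w)-\phi(\omega_j)+\phi(\omega_j^{-1}\omega_i).\tag{2}$$
For $i\in I$, let $a$ and $a_i$ be the letters following $\pi$ in $w$ and $\omega_i$. If both exist, they differ by maximality of $\pi$. Hence
$$\phi(w^{-1}\omega_i)=\phi(w)+\phi(\omega_i)-2\phi(\pi)+\epsilon_{i,\phi}.\tag{3}$$
Here $\epsilon_{i,\phi}=\phi(aa_i)-\phi(a)-\phi(a_i)$ if both letters exist and share a color, and $\epsilon_{i,\phi}=0$ otherwise.

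Given $I$, the array $(\epsilon_{i,\phi})$ takes $O(m^3)$ values, as two cases show.

- If $\pi$ is the longest common prefix of $\{\omega_i\}_{i\in I}$, the letters $a_i$ are fixed. At most $m$ colors of $a$ give a nonzero array. Given the color, it matters only which of the at most $2m$ values $g_{t_i}$ and $g_{t_i}+a_i$ equals $a$, if any.
- Otherwise all $a_i$ are one letter $a'$. The array is then zero or is determined by the kinds of $a$, $a'$ and $aa'$.

By (2) and (3), it remains to specify how many letters of each kind occur in $\pi$ and in the rest of $w$. Choose $t^*$ in at most $m$ ways. At most $K=\lfloor2\mu/r\rfloor$ letters of $w$ have another kind, so their counts can be chosen in at most $\binom{2m+K}{K}$ ways.

This leaves the two counts of $t^*$-flips. Each bit of the pattern is determined by their parities and by one affine inequality in them. Since $m$ halfplanes have $O(m^2)$ membership patterns,
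$$2^m\le O(m^8)\binom{2m+K}{K}\le O(m^8)\,(9/8)^{2m}\,9^K.$$
As $(9/8)^2<2$, we conclude that $m=O(1+K)$.

**4. Conclusion.** Take the union over all $N$, with distance $2\mu$ between different gadgets. Lemma 3.3 gives $\mathcal E_n\ge1/2$ for every $n$. For $\ell_\infty$, run the construction with margin $2\mu$, embed the countable space isometrically by the Fréchet embedding, and extend as in A.3. This proves Theorem 3.4.

For Corollary 3.5, the upper bound is Theorem 3.1, and Theorem 3.4 gives $\mu^*\ge(v/C-1)r$. Now take two equally likely points at distance $\max\{r,s\}$, with the two nonconstant labelings as hypotheses. Both labeled distributions have margin $\mu$ for every $\mu<\max\{r,s\}$. If $s\ge r$, every classifier has robust risk at least $1/2$. If $r\ge s$, moving all inputs to one point makes the two distributions indistinguishable. Hence $\mu^*\ge\max\{r,s\}$. Combining the two lower bounds proves the claim. ∎

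### A.5 Proof of Proposition 3.6

Let $Z$ be a maximal $\gamma$-separated subset of $X$, and let $\mathrm{rd}:X\to Z$ move each point by at most $\gamma$. By volume comparison, each $Z_x=Z\cap B(x,s+\gamma)$ has at most $\Delta=(3+2s/\gamma)^D$ points.

The learner picks an $h\in\mathcal H$ that equals $y_i$ on every $B(x_i',r+s+\gamma)$, as $h^*$ does, and outputs $h\circ\mathrm{rd}$. The loss $\mathbf 1[h\not\equiv y\text{ on }Z_x]$ vanishes on the clean sample. It also dominates the robust loss of $h\circ\mathrm{rd}$.

On $2n$ points, this loss class has at most $g=(2n\Delta+1)^v$ patterns. With probability $1-\delta$, every member with zero empirical loss therefore has mean $O(\log(g/\delta)/n)$ (Blumer et al., 1989). Take $\delta=1/n$. ∎

### A.6 Proof of Theorem 3.7 and Corollary 3.8

Put $\rho=\min\{r,s\}$, $K=\max\{8,\lceil36(2\mu/\rho)^p\rceil\}$, $Q=2^K$ and $k=2K$. Given $N$, let $M=QN$, $L=\lceil\log_2(N+1)\rceil$ and $G=\mathbb F_2^L$, with distinct nonzero $g_1,\dots,g_N$. We build an $N$-gadget of margin $2\mu$ in $\ell_p^{8LM^2+1}$ whose dimension is bounded in terms of $k$ alone.

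**1. A code.** There are a subspace $\mathcal C\le\mathbb F_2^M$ and a matrix $\Pi\in\mathbb F_2^{N\times M}$ such that:

- (a) nonzero words of $\mathcal C$ have weight greater than $N$;
- (b) every $k$-dimensional subspace of $\mathcal C$ has support larger than $KN$;
- (c) every $u\in\mathbb F_2^N$ equals $\Pi\tilde u$ for some $\tilde u\in\mathcal C$ of weight at most $3N$.

To see this, let $\mathcal C$ be the kernel of a uniform $2KN\times M$ matrix, and let $\Pi$ be uniform and independent of it. Any $j$ linearly independent vectors lie in $\mathcal C$ with probability $Q^{-2Nj}$. So (a) fails with probability at most $(eQ)^NQ^{-2N}$. Likewise, (b) fails with probability at most $\binom M{KN}Q^{kN}Q^{-2kN}\le Q^{-KN}$.

For (c), fix $u\neq0$. The events $\{x\in\mathcal C,\ \Pi x=u\}$, over $x$ of weight $3N$, are pairwise independent with probability $Q^{-2N}2^{-N}$ each. There are at least $(Q/3)^{3N}$ of them. By Chebyshev's inequality and a union bound over $u$, (c) fails with probability at most $(108/Q)^N$. Since $Q\ge256$, the three failure probabilities sum to less than one.

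**2. Forms.** A *form* is a symmetric matrix $A$ with entries in $G$. Linear maps on $G$ act on it entrywise. Let $U_A$ be the span of the columns of all $\lambda(A)$, for linear $\lambda:G\to\mathbb F_2$, and put $\operatorname{rk}A=\dim U_A$. This rank is subadditive. Let $G_A$ be the span of the entries of $A$. If $(b_i)$ is a basis of $U_A$ with dual vectors $(b_i^*)$, then
$$A=\sum_{i,j}c_{ij}\,b_ib_j^\top,\qquad c_{ij}=b_i^{*\top}Ab_j^*\in G_A.\tag{4}$$
In particular, $\dim G_A\le(\operatorname{rk}A)^2$.

Let $W$ be the space of $M\times M$ forms $w$ with $U_w\subseteq\mathcal C$, and write $\bar w=\Pi w\Pi^\top$. Identify sets $u\subseteq[N]$ with their indicator vectors, and define $w\cdot_u a=w+a\,\tilde u\tilde u^\top$. This changes at most $9N^2$ entries of $w$ and adds $a\,uu^\top$ to $\bar w$.

If $\operatorname{rk}w\ge k$, then $w$ has more than $KN$ nonzero rows by (b). Each has more than $N$ nonzero entries, by (a) and symmetry. Since $\operatorname{rk}\bar w\le\operatorname{rk}w$,
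$$w\in W\text{ has at most }KN^2\text{ nonzero entries}\ \Longrightarrow\ \operatorname{rk}\bar w\le k.\tag{5}$$

**3. The points.** By the Gilbert–Varshamov bound, $G$ can be encoded in $\{0,1\}^{8L}$ with pairwise Hamming distances at least $2L$. Encode $w$ entrywise and scale by $\rho(72LN^2)^{-1/p}$. Changing $9N^2$ entries then moves the encoding by at most $\rho$. Forms whose encodings are within $2\mu$ differ in at most $KN^2$ entries.

Fix linear functionals $\lambda_t$ with $\lambda_t(g_t)=1$. The *key* of $(t,w,y)$ is
$$\big(t,\ \text{row }t\text{ of }\bar w\text{ modulo }g_t,\ y+\lambda_t(\bar w_{tt})\big).$$
Number the keys by distinct integers, and give the anchor its own number. Let $x(t,w,y)$ be the encoding of $w$, followed by $3\mu$ times the number of its key.

If $t\notin u$, row $t$ of $a\,uu^\top$ vanishes. If $t\in u$, row $t$ of $g_t\,uu^\top$ vanishes modulo $g_t$ and has diagonal entry $g_t$. Thus the moves in (G1) and (G2) preserve the key, and both conditions hold.

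**4. The hypotheses.** For an $N\times N$ form $E$ and $g\neq0$, define the subspace
$$V_g(E)=\{\beta\in\mathbb F_2^N:E\beta\in\{0,g\}^N\}.$$
For $e\in\mathbb F_2^N$, put $\chi(g,e,E)=1$ if some $\alpha\in V_g(E)$ satisfies
$$\alpha^\top E\alpha=g\quad\text{and}\quad(\alpha+e)^\top E\beta=0\ \text{ for all }\beta\in V_g(E),$$
and put $\chi(g,e,E)=0$ otherwise.

If $e\in V_g(E)$, then $\chi(g,e,E)=\mathbf 1[e^\top Ee=g]$. For one direction take $\alpha=e$. For the other, $\beta=\alpha+e$ gives $\alpha^\top E\alpha+e^\top Ee=0$, because $E$ is symmetric and the characteristic is two.

With $e_t$ the $t$-th unit vector, define
$$F_w\big(x(t,w',y')\big)=\mathbf 1[\operatorname{rk}E\le k]\;\chi(g_t,e_t,E),\qquad E=\bar w+\bar w'.$$
Any gadget point within $2\mu$ of $x(t,w,y)$ is some $x(t,w',y')$ with the same key. So $e_t\in V_{g_t}(E)$ and $y+y'=\mathbf 1[E_{tt}=g_t]$. By (5), $\operatorname{rk}E\le k$. Hence $F_w=y+y'$ and $h_w=y$ at that point. This is (G3) with margin $2\mu$.

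**5. The dimension.** Suppose $m$ points $x(t_i,w_i,y_i)$ are shattered. After a translation in $W$, we may assume that $w=0$ gives the all-ones pattern. Then each $B_i=\bar w_i$ has rank at most $k$. Every $A=\bar w$ with a nonzero pattern has rank at most $2k$.

Call a vector *marked* if it lies in some $U_{B_i}$ or some $G_{B_i}+\{0,g_{t_i}\}$. There are $O_k(m)$ marked vectors. For each $A$, fix bases of $U_A$ and $G_A$. The *type* of $A$ records:

- the two dimensions and the coordinates of the coefficients $c_{ij}$ in (4);
- for each linear combination of either basis, the marked vector that it equals, if any;
- for each combination in $G_A$ that equals some $g_{t_i}$, the $t_i$-th coordinates of the basis of $U_A$.

There are $O_k(1)$ combinations, so the number of types is at most a polynomial in $m$ that depends only on $k$. It therefore suffices to show that forms $A,A'$ of the same type have the same pattern.

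Fix $i$, and write $B=B_i$, $t=t_i$, $g=g_t$. Matching bases gives an isomorphism $U_A\to U_{A'}$. Both it and its inverse fix marked vectors, so it is the identity on $U_A\cap U_B=U_{A'}\cap U_B$. It thus extends to an invertible matrix $\varphi$ that fixes $U_B$ pointwise. In the same way, $G_A\to G_{A'}$ extends to an automorphism $\psi$ of $G$ that fixes $G_B+\{0,g\}$ pointwise.

Let $E=A+B$ and $E'=A'+B$. By (4), $E'=\psi(\varphi E\varphi^\top)$. So the ranks agree. Substituting $\varphi^\top\alpha$ and $\varphi^\top\beta$ in the definition of $\chi$ gives
$$\chi(g,e_t,E')=\chi(g,\varphi^\top e_t,E).$$

For $\beta\in V_g(E)$, write $E\beta=g\,z$ with $z\in\mathbb F_2^N$. The value $\chi(g,e,E)$ depends on $e$ only through the numbers $e^\top z$. We must therefore check that $(\varphi z)_t=z_t$. For every $\lambda$ with $\lambda(g)=1$,
$$z=\lambda(A)\beta+\lambda(B)\beta\in U_A+U_B.$$

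- If $g\notin G_A$, choose $\lambda$ vanishing on $G_A$. Then $z\in U_B$, so $\varphi z=z$.
- If $g\in G_A$, the last item of the type shows that $\varphi$ preserves the $t$-th coordinate on $U_A$. It also does so on $U_B$.

So the patterns agree. Hence $2^m$ is at most a fixed polynomial in $m$, which gives $m\le v_0(k)$.

**6. Conclusion.** Choose the largest $N$ with $8LM^2+1\le D$. For large $D$, we have $N=\Omega_k(\sqrt{D/\log D})$. Take the product of $\lfloor v/v_0\rfloor$ translated copies, extend it to $\ell_p^D$, and apply Lemma 3.3. This proves Theorem 3.7.

For Corollary 3.8, the finite-dimensional case is Proposition 3.6. If $\dim X=\infty$, the theorem of Dvoretzky (1961) gives, for every $D$, a linear map $T:\ell_2^D\to X$ with $\|x\|_2\le\|Tx\|\le2\|x\|_2$. Apply these maps to the Euclidean gadgets built with $\rho/2$ in place of $\rho$. The images are $N$-gadgets of margin $2\mu$, with dimension bounded independently of $N$. Translate them far apart, take their union, and extend it to $X$. By Lemma 3.3, the resulting VC class has $\mathcal E_n\ge1/2$ for every $n$. ∎
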